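# Winding numbers and exact dating of breaks in dynamic networks driven by moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a structural break can be dated in a high-dimensional piecewise locally stationary moving average. The order is finite and known, and the coefficients are unknown and twice differentiable. The innovations are i.i.d. with a smooth density, a nonzero fourth cumulant and enough moments. One break of fixed size changes the filter of an unknown group of $d$ series driven by $d$ innovations, where $d$ is fixed. Let $k$ be the jump in the winding number of the determinant of this filter, and let $\rho=\min\{\max(k,0),d\}$. Near almost every pair of filters, the minimax probability of missing the exact date is of order $n^{-2\rho/5}$. So is the minimax expected error, counted in observations. The classical localization rate $1/n$ is therefore optimal when $k\le0$, and improves to $n^{-1-2\rho/5}$ when $k>0$. One procedure attains all these rates. If the precision matrices are sparse and an edge is born at the break, then $n^{-2\rho/5}$ is also the minimax probability of failing to recover the significant edges at every time point.

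## 1. Introduction

The dynamic network of a multivariate time series records which entries of its precision matrix are nonzero at each time. Close to a structural break, this network can be recovered only if the break is dated accurately. Xu, Chen and Wu [21] study piecewise locally stationary series, in which one sequence of innovations passes through a filter that drifts smoothly and occasionally jumps. For $n$ observations in dimension $p$, their bound on the error of the rescaled date is at best of order $(\log p/n)^{1/3}$ [21, Theorem 4.3]. Their graph recovery result [21, Theorem 4.4] omits a neighborhood of that width, in which they state that consistent recovery is not achievable. We ask how far these results can be improved for vector linear processes, the class used in their Example 2.6 and in their simulations.

The literature suggests that the limit is $1/n$, that is, an error of a bounded but random number of observations. This is the rate for a jump of fixed size in independent data [10], in a smooth trend [6, 15] and in parametric time series [13]. Wu and Zhou [20] reach it up to logarithms under piecewise locally stationary noise; see [17] for jumps and kinks in parameter curves. For covariance changes in high dimensions, Wang, Yu and Rinaldo [19] give bounds that match up to a logarithm. Luo et al. [14] give matching bounds for general moment changes, and a random walk limit for fixed jumps. Exact dating is known when the number of affected series diverges [1], and in large factor models in which one regime has a singular factor covariance [5].

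A simple example shows that exact dating can have a different source. Let
$$X_i=\varepsilon_i+\tfrac12\varepsilon_{i-1}\quad(i\le\tau),\qquad X_i=\varepsilon_i+2\varepsilon_{i-1}\quad(i>\tau).$$
The first filter is inverted from the past and the second from the future. Each regime therefore reveals $\varepsilon_\tau$, and equating the two expressions gives
$$\sum_{j\ge0}\big(-\tfrac12\big)^j\big(X_{\tau-j}-\tfrac12X_{\tau+1+j}\big)=0.\tag{1.1}$$
For continuous innovations this identity almost surely fails at every other date. Yet the jump is bounded and both spectral densities are positive. If the two filters are applied in the opposite order, there is no such identity.

In general, identities like (1.1) are counted by the jump $k$ in a winding number. We show that this integer determines the minimax rate when the filters are unknown and drift over time. Consider a generic break in a closed block of $d$ series in a moving average of known order, with smooth non-Gaussian innovations as in Assumptions 2.2 and 2.3. The local minimax risk for the rescaled date $\tau/n$ is of order
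$$n^{-1-2\rho/5},\qquad\rho=\min\{\max(k,0),d\},$$
with no logarithmic factor. For $k>0$ the neighborhood omitted in [21] can be removed entirely. For $k\le0$ it cannot be removed when an edge is born at the break, even if the filters are known. We are not aware of an earlier change point rate that depends on such an index.

Several ingredients are classical. The count of identities is the Gohberg–Krein index theorem [7], which also counts the modes localized at an interface in mechanical lattices [11]. Invertibility of time-varying moving averages is studied in [9]. Non-Gaussian innovations are known to identify non-invertible filters [8, 12], and we use the kurtosis argument of [4, 18]. We also use medians of means [16] and the CLIME estimator [3]. The contributions here are the use of the index for dating, the estimator, and the matching lower bound.

Throughout, $|\cdot|$ is the Euclidean or $\ell^2$ norm. For matrices, $\|\cdot\|$, $|\cdot|_F$, $|\cdot|_\infty$ and $|\cdot|_{L_1}$ are the operator, Frobenius, largest entry and largest column sum norms. We write $x_+=\max(x,0)$. The letter $\Pi$ always denotes a $d\times d$ signed permutation matrix. Positive constants $c,C$ may change from line to line. They may depend on the fixed quantities in the assumptions, but not on $n$, $p$ or the member of the model class. All bounds are for sufficiently large $n$.

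Section 2 describes the model and defines the index. Section 3 gives the estimators, Section 4 the results, and Section 5 the proofs.

## 2. Time series model

Fix integers $d,M\ge1$. Let $\varepsilon_i\in\mathbb R^p$, $i\in\mathbb Z$, have i.i.d. entries with density $f$, mean zero and variance one. We observe
$$X_i=\begin{cases}\sum_{m=0}^MF_m^-(i/n)\,\varepsilon_{i-m},&1\le i\le\tau,\\[2pt] \sum_{m=0}^MF_m^+(i/n)\,\varepsilon_{i-m},&\tau<i\le n,\end{cases}\tag{2.1}$$
where $\tau\in[n/4,3n/4]$ is an integer, $p\ge d$ and $\log p\le n^{1/6}$.

**Assumption 2.1 (Smoothness and form of the break).**

(i) Each row of $(F_0^\pm(t),\dots,F_M^\pm(t))$ is a $C^2$ function of $t\in[0,1]$. The row and its first two derivatives have norm at most $L$.

(ii) There is an unknown set $S$ of $d$ coordinates such that $F^-$ and $F^+$ have the same rows outside $S$, and their rows in $S$ vanish outside the columns in $S$.

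The series outside $S$ may load on all innovations, including those that drive $S$.

**Assumption 2.2 (Innovations, for upper bounds).** The density $f$ is bounded, has a finite moment of order $\max(8,d+2)$, and has fourth cumulant $\gamma\ne0$.

**Assumption 2.3 (Innovations, for lower bounds).** The density $f$ is positive and has a finite fourth moment, and $\log f$ has a bounded continuous second derivative.

The standardized logistic law satisfies both assumptions. So do standardized Student laws with more than $\max(8,d+2)$ degrees of freedom.

Let $\mathcal A$ be the Euclidean space of real $d\times d$ matrix polynomials $A(z)=\sum_{m=0}^MA_mz^m$, and put $\Sigma(A)=\sum_mA_mA_m^\top$. The $S\times S$ blocks of $F^\pm(t)$ define elements $A^\pm[t]$ of $\mathcal A$.

**Definition 2.4 (Index and relations).** A pair $\mathbf A=(A^-,A^+)\in\mathcal A^2$ is *nonsingular* if neither determinant vanishes on the unit circle. Its *index* is
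$$k=w(A^+)-w(A^-),$$
where $w(A)$ is the number of zeros of $\det A$ in the unit disc, counted with multiplicity. Equivalently, $w(A)$ is the winding number of $\det A$ on the circle. We put $\rho=\min(k_+,d)$.

For any pair and any $s\in\mathbb Z$, define $T_s$ on $\ell^2=\ell^2(\mathbb Z;\mathbb R^d)$ by
$$(T_se)_i=\sum_mA_m^-e_{i-m}\quad(i\le s),\qquad(T_se)_i=\sum_mA_m^+e_{i-m}\quad(i>s).$$
The space of *relations* is $K(\mathbf A)=\ker T_0^*$.

A relation is the coefficient sequence of an identity like (1.1). With the shift $(Uc)_i=c_{i-1}$ we have $\ker T_s^*=U^sK(\mathbf A)$. The data identify each filter only up to a signed permutation of the innovations, so we also need the spaces $K^\Pi=K(A^-,A^+\Pi)$.

**Definition 2.5 (Regular pairs).** A nonsingular pair is *regular* if:

- (R1) $A_0^\pm$ and $A_M^\pm$ are invertible, and no diagonal entry of $\Sigma(A^+)-\Sigma(A^-)$ is zero;
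- (R2) $\dim K^\Pi=k_+$ for every $\Pi$;
- (R3) $\dim(K^I\cap U^sK^\Pi)\le k_+-\rho$ for every $\Pi$ and every $s\ne0$.

Proposition 4.1 shows that almost every pair is regular.

**Example 2.6.** The pair $(1+z/2,\,1+2z)$ behind (1.1) has index $1$. The reversed pair has index $-1$. The pair $(1+z/2,\,2+z)$ has index $0$, although it has the same two spectral densities as the first pair.

All three are regular. Indeed, Lemma 5.1 gives $K^{\pm1}=\{0\}$ for the last two. For the first, it shows that $K^{1}$ and $K^{-1}$ are spanned by the sequences with generating functions $z/q(z)$ and $(4+5z)/q(z)$, where $q(z)=(1+2z)(1+z/2)$. This gives (R3).

Fix a regular pair $\mathbf A_\circ$, a radius $\eta>0$ that does not depend on $n$, and $L\ge1+\max_\pm|A_\circ^\pm|$. Let $\mathcal P$ be the class of models (2.1) with innovation density $f$ that satisfy Assumption 2.1 and
$$|A^\pm[\tau/n]-A_\circ^\pm|\le\eta.$$
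For small $\eta$ and under Assumption 2.2, these models satisfy the smoothness, dependence and jump size assumptions of [21].

## 3. Method: change point estimation and support recovery

The dating procedure uses only the order $M$ and a large constant $\Lambda$. It does not use $\mathbf A_\circ$, $k$, $S$, $d$ or $f$. Put
$$N=\lfloor n^{4/5}\rfloor,\qquad\zeta=N^{-1/2}\asymp n^{-2/5}.$$

Given a center $x$, a length $B$ and a number of groups $G$, let $B'=\lfloor B/(4G)\rfloor$ and form the groups
$$\{i:(2g-1)B'<|i-x|\le2gB'\},\qquad g=1,\dots,G.\tag{3.1}$$
For a vector or matrix sequence $Z$, let $\operatorname{med}(Z;x,B,G)$ be the entrywise median of the $G$ group means.

**Step 1 (Screening).** Compute
$$\hat v_{lj}=\frac1N\sum_{(l-1)N<i\le lN}\min(X_{ij}^2,n^{1/5}),\qquad\hat S=\Big\{j:\max_l|\hat v_{l+1,j}-\hat v_{l-1,j}|>n^{-1/10}\Big\}.$$
Let $a=\min\hat S$, and let $\hat l$ maximize $|\hat v_{l+1,a}-\hat v_{l-1,a}|$. Put $Y_i=(X_{ij})_{j\in\hat S}$ for $1\le i\le n$, and $Y_i=0$ otherwise. The remaining steps use $|\hat S|$ for $d$.

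**Step 2 (Pilot date).** Put $\hat v^\pm=\hat v_{\hat l\pm2,a}$. Let $\tilde\tau$ minimize
$$\operatorname{sign}(\hat v^+-\hat v^-)\sum_{i=1}^s\Big\{\min(X_{ia}^2,\Lambda)-\frac{\hat v^++\hat v^-}2\Big\}\qquad\text{over }|s-\hat lN|\le2N.$$

**Step 3 (Filters).** Let $Z_i$ list all products of two and of four entries of $(Y_i,\dots,Y_{i+M})$. Put $G=9(d+2)^2$ and $\hat\mu_l=\operatorname{med}(Z;lN,N,G)$. Let $\hat\mu^\pm$ be the value at $\tilde\tau$ of the affine function through the points $(lN,\hat\mu_l)$ with $l=\hat l\pm3$ and $l=\hat l\pm4$.

Write $\mu(A,g)$ for the mean of $Z_i$ in a stationary moving average with filter $A$ and innovations of fourth cumulant $g$. This is a polynomial in $(A,g)\in\mathcal A\times\mathbb R$. Choose $(\hat A^\pm,\hat g^\pm)$ to minimize $|\mu(A,g)-\hat\mu^\pm|$ to within $1/n$.

**Step 4 (Final date).** For each $\Pi$, project the sequence $(Y_{s+i})_{i\in\mathbb Z}$ orthogonally onto $K(\hat A^-,\hat A^+\Pi)$. Let $\hat R_s$ be the smallest norm of these projections. Define
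$$\hat\tau=\mathop{\arg\min}_{1\le s\le n,\ |s-\tilde\tau|\le\sqrt n}\ (\hat R_s+\zeta)\,(1+|s-\tilde\tau|)^3.\tag{3.2}$$
If the fitted filters have no relations, then $\hat\tau=\tilde\tau$. If any step is undefined, set $\hat\tau=\lfloor n/2\rfloor$.

To recover the networks, split the sample at $\hat\tau$. Put $B=\lceil n^{4/5}\log^{1/5}(np)\rceil$ and $G'=\lceil8(d+2)\log(np)\rceil$. For each $i$, choose a sign for which $i$ and $i\pm3B$ lie in the same segment, and set
$$\hat\Sigma_i=2\operatorname{med}(XX^\top;i\pm B,B,G')-\operatorname{med}(XX^\top;i\pm2B,B,G').$$
As in [3, 21], let $\hat\Omega_i$ minimize the sum of absolute entries of $\Omega$ subject to $|\hat\Sigma_i\Omega-I|_\infty\le\lambda$. The estimated edge set is
$$\hat{\mathcal E}_i=\{(j,j'):j<j',\ |(\hat\Omega_i)_{jj'}|>u\}.$$
It is taken to be empty if this construction is undefined.

## 4. Theoretical results

**Proposition 4.1 (Regular pairs are generic).** All pairs in $\mathcal A^2$ outside the zero set of a nonzero polynomial are regular. Every integer $k$ with $|k|\le Md$ is the index of all pairs in some nonempty open set of regular pairs.

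From now on, $k$ and $\rho$ refer to the regular pair $\mathbf A_\circ$.

**Theorem 4.2 (Upper bound).** Let Assumption 2.2 hold. If the constant $\eta$ is small enough and the constant $\Lambda$ is large enough, then
$$\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|\le Cn^{-2\rho/5}.$$

**Theorem 4.3 (Lower bound).** Let Assumption 2.3 hold. For every $\eta>0$,
$$\inf_{\check\tau}\sup_{\mathcal P}\mathbb P(\check\tau\ne\tau)\ge cn^{-2\rho/5},$$
where the infimum is over all integer-valued estimators. If $k\le0$, the bound holds even when the filters are known and constant within each regime.

Since $\mathbb P(\check\tau\ne\tau)\le\mathbb E|\check\tau-\tau|$, the two theorems give, under both assumptions and for small $\eta$,
$$\inf_{\check\tau}\sup_{\mathcal P}\mathbb P(\check\tau\ne\tau)\ \asymp\ \inf_{\check\tau}\sup_{\mathcal P}\mathbb E|\check\tau-\tau|\ \asymp\ n^{-2\rho/5}.$$
In particular, the exact date can be estimated consistently over $\mathcal P$ if and only if $k>0$. Reversing a break changes the sign of its index, so at most one of the two directions can be dated exactly.

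The exponent has a simple meaning. Smooth drift limits the accuracy of the fitted relations to $n^{-2/5}$. An adjacent wrong date is accepted when $\rho$ additional linear constraints hold by chance to that accuracy. There are at most $d$ such constraints, because moving the date by one step changes a single $d$-vector of observations.

For the networks, let $\Omega_i=(\mathbb EX_iX_i^\top)^{-1}$. Let $\mathcal P(\kappa_p)$ be the subclass of $\mathcal P$ in which these inverses exist and $\max_i|\Omega_i|_{L_1}\le\kappa_p$. A sequence of edge sets is *correct at level $u$* if, for every $1\le i\le n$, the $i$th set contains all pairs with $|(\Omega_i)_{jj'}|>2u$ and no pair with $(\Omega_i)_{jj'}=0$. This is the criterion of [21], with no time point omitted.

**Theorem 4.4 (Support recovery at every time point).**

(i) Under the conditions of Theorem 4.2, take $\lambda=C_*\kappa_p\{\log(np)/n\}^{2/5}$ with $C_*$ large, and $u=2\kappa_p\lambda$. Uniformly over $\mathcal P(\kappa_p)$, the sequence $(\hat{\mathcal E}_i)$ is correct at level $u$ with probability at least $1-Cn^{-2\rho/5}$.

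(ii) Let Assumption 2.3 hold, and put $\Omega^\pm=\Sigma(A_\circ^\pm)^{-1}$. Suppose that some off-diagonal entry is zero in $\Omega^-$ and nonzero in $\Omega^+$. If $\kappa_p\ge1+\max_\pm|\Omega^\pm|_{L_1}$ and $u\to0$, then every procedure fails to be correct at level $u$ with probability at least $cn^{-2\rho/5}$ at some member of $\mathcal P(\kappa_p)$.

Part (ii) applies to some regular pair for every $d\ge2$ and every index. To see this, take a regular pair whose two covariance matrices are not proportional. Multiply both filters on the left by $\Sigma(A^-)^{-1/2}$ and then by a generic rotation. This preserves the index, (R2) and (R3). The first covariance matrix becomes $I$, while the second is not diagonal and has no diagonal entry equal to one.

**Remark 4.5 (Scope).** Our model is a subclass of the model in [21]. As there, the same innovations are used on both sides of the break. We also need the affected block to have as many innovations as series, since independent measurement noise would destroy exact relations. Gaussian innovations are covered by the lower bounds but not by the upper bounds. Non-regular pairs and multiple breaks are not treated.

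## 5. Proof of main results

### 5.1. Preliminary lemmas

For $c\in\ell^2$, define the row-valued functions
$$c^-(z)=\sum_{i\le0}c_i^\top z^{-i},\qquad c^+(z)=\sum_{i\ge1}c_i^\top z^{-i},\qquad c(z)=c^-(z)+c^+(z).$$

**Lemma 5.1.** Let $\mathbf A$ be nonsingular with index $k$.

(i) Each $T_s$ is Fredholm, and $\dim\ker T_s^*-\dim\ker T_s=k$.

(ii) If $c\in K(\mathbf A)$, then $P=c^+A^+=-c^-A^-$ is a row polynomial of degree less than $M$, and
$$c(z)=P(z)\{A^+(z)^{-1}-A^-(z)^{-1}\},\qquad|z|=1.\tag{5.1}$$
Moreover, $P(z)v=0$ whenever
$$A^-(z)v=0,\ |z|<1,\qquad\text{or}\qquad A^+(z)v=0,\ |z|>1.\tag{5.2}$$

*Proof.* (i) We use the following theorem [7; 2, Chapter 6]. A block Toeplitz operator with a continuous invertible symbol is Fredholm, and the dimension of its cokernel minus that of its kernel is the winding number of the determinant of the symbol. Up to an operator of finite rank, $T_s$ is the direct sum of the Toeplitz operators with symbols $A^+(z)$ and $A^-(1/z)$. Their winding numbers are $w(A^+)$ and $-w(A^-)$.

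(ii) The equation $T_0^*c=0$ says that $c^-A^-+c^+A^+=0$. The first term contains only nonnegative powers of $z$, and the second only powers below $M$. Hence $P$ is a polynomial of degree less than $M$, and (5.1) follows. The identity $P=-c^-A^-$ extends to $|z|<1$, and $P=c^+A^+$ extends to $|z|>1$. This gives the last assertion. ∎

By part (i) and (R2), the operators $T_s$ of each pair $(A_\circ^-,A_\circ^+\Pi)$ are injective if $k\ge0$ and surjective if $k\le0$.

**Lemma 5.2.** Let $k>0$. There is $r\in(0,1)$ such that, on a neighborhood of each pair $(A_\circ^-,A_\circ^+\Pi)$, the space $K(\mathbf A)$ has an orthonormal basis $c^1(\mathbf A),\dots,c^k(\mathbf A)$ with
$$|c_i^b(\mathbf A)|\le Cr^{|i|},\qquad|c_i^b(\mathbf A)-c_i^b(\mathbf A')|\le Cr^{|i|}|\mathbf A-\mathbf A'|.$$

*Proof.* At the center, $T_0$ is injective with closed range. Hence $T_0^*T_0$ is invertible on a neighborhood, and the projection $I-T_0(T_0^*T_0)^{-1}T_0^*$ onto $K(\mathbf A)$ is smooth in $\mathbf A$ and has rank $k$. Apply it to a basis at the center and orthonormalize. This gives a basis that is Lipschitz in $\ell^2$.

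The corresponding polynomials $P=c^+A^+$ are then Lipschitz in $\mathbf A$. By (5.1), $c(z)$ extends analytically to a fixed annulus around the unit circle, where it is bounded and Lipschitz in $\mathbf A$. Cauchy's estimates give both bounds. ∎

For $k>0$ and $\mathbf A$ near $\mathbf A_\circ$, let $\Phi_h^\Pi(\mathbf A)$ be the $k\times\infty$ matrix with rows $T_h^*c^b(A^-,A^+\Pi)$, $b=1,\dots,k$. Here $T_h$ is the operator of $\mathbf A$, and the columns correspond to scalar innovations.

**Lemma 5.3.** For all $\mathbf A$ in a neighborhood of $\mathbf A_\circ$, all $\Pi$ and all $h\ne0$, the matrix $\Phi_h^\Pi(\mathbf A)$ has a $\rho\times\rho$ submatrix whose least singular value is at least $c$.

*Proof.* At $\mathbf A_\circ$, the rank is $k-\dim(K^\Pi\cap U^hK^I)$, which is at least $\rho$ by (R3). As $h\to\pm\infty$, the rows converge in $\ell^2$ to the images of the $c^b$ under an invertible convolution operator. Both limits therefore have rank $k$.

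These matrices and their limits form a compact set in operator norm. The supremum of the least singular values of the $\rho\times\rho$ submatrices is a $1$-Lipschitz function that is positive on this set, so it is bounded below there. Finally, $\|\Phi_h^\Pi(\mathbf A)-\Phi_h^\Pi(\mathbf A_\circ)\|\le C|\mathbf A-\mathbf A_\circ|$ uniformly in $h$. ∎

**Lemma 5.4.** Let $\gamma\ne0$, and let $A_\circ$ be either filter of $\mathbf A_\circ$. For all $A$ near $A_\circ$ and all $(A',g)\in\mathcal A\times\mathbb R$,
$$|\mu(A',g)-\mu(A,\gamma)|\ge c\min\Big\{1,\ \min_\Pi|A'-A\Pi|\Big\}.$$

*Proof.* Identify each filter with its convolution operator on $\ell^2$, and index scalar coordinates by $\alpha$. The vector $\mu(A,g)$ determines polynomially all second and fourth cumulants of the stationary process, because cumulants spanning more than $M$ time steps vanish. It therefore determines the forms $|A^*x|^2$ and $g\sum_\alpha(A^*x)_\alpha^4$. Identities between these forms extend from finitely supported $x$ to $\ell^2$ by continuity.

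Suppose that $\mu(A',g)=\mu(A_\circ,\gamma)$. Then $V=A'^*(A_\circ^*)^{-1}$ satisfies
$$|Vx|=|x|,\qquad g\sum_\alpha(Vx)_\alpha^4=\gamma\sum_\alpha x_\alpha^4.$$
An isometric convolution operator with a square symbol is onto. Taking extrema over the unit sphere thus gives $g=\gamma$. A unit vector whose fourth powers sum to one is a signed coordinate vector, so $V$ permutes the coordinates up to sign. Hence the columns of $A'(z)$ are those of $A_\circ(z)$, permuted and multiplied by factors $\pm z^j$. By (R1), each column of $A_\circ$ has nonzero coefficients at both $z^0$ and $z^M$. This forces $j=0$, so $A'=A_\circ\Pi$.

Next suppose that the derivative of $\mu$ at $(A_\circ,\gamma)$ vanishes in the direction $(\dot A,\dot g)$. With $\dot V=\dot A^*(A_\circ^*)^{-1}$, we have for all $x$
$$\langle x,\dot Vx\rangle=0,\qquad\dot g\sum_\alpha x_\alpha^4+4\gamma\sum_\alpha x_\alpha^3(\dot Vx)_\alpha=0.$$
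The first identity shows that $\dot V$ has zero diagonal. The coefficients of $x_\alpha^4$ and $x_\alpha^3x_{\alpha'}$ in the second then give $\dot g=0$ and $\dot V=0$. So $\mu$ is bi-Lipschitz near $(A_\circ,\gamma)$.

Finally, let $\mu(A',g)$ tend to $\mu(A_\circ,\gamma)$ along a sequence. The variances give $|A'|\to|A_\circ|>0$, and the marginal fourth cumulants then show that $g$ is bounded. Every limit point is therefore of the form $(A_\circ\Pi,\gamma)$. Since $\mu(A'\Pi,g)=\mu(A',g)$, the local bi-Lipschitz bound proves the lemma. ∎

The next lemma bounds the errors of Steps 1–3 in a way that survives changing a few innovations. This is what allows us to avoid logarithmic factors.

**Lemma 5.5.** Under the conditions of Theorem 4.2, put $\beta=8(d+2)^2$. For each model in $\mathcal P$ there is a function $W=W(\varepsilon)\ge1$ of the innovations, with $\mathbb EW^\beta\le C$, that has the following property. Suppose that $W(\varepsilon)\le\zeta^{-1/8}$, and that the data are generated from any sequence differing from $\varepsilon$ in at most $d$ scalar entries. Then
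$$\hat S=S,\qquad1+|\tilde\tau-\tau|\le W(\varepsilon),\qquad\min_\Pi\big|\hat A^\pm-A^\pm[\tau/n]\Pi\big|\le\zeta W(\varepsilon).\tag{5.3}$$

*Proof.* Such a modification changes at most $d(M+1)$ of the vectors $X_i$. The $X_i$ are $M$-dependent, so Hoeffding's inequality applies within each residue class modulo $M+1$. Also $\mathbb EX_{ij}^4\le C$. For small $\eta$, every variance in $S$ jumps by at least a constant $\Delta>0$.

*Screening.* Let $\mathcal G_0$ be the event that all $\hat v_{lj}$ computed from $\varepsilon$ are within $n^{-1/10}/4$ of their means. Hoeffding's inequality and $\log p\le n^{1/6}$ give $\mathbb P(\mathcal G_0^c)\le C\exp(-cn^{1/5})$. A modification moves each $\hat v_{lj}$ by $O(n^{1/5}/N)$. The truncation bias, and the drift of a variance over $O(N)$ steps, are $O(n^{-1/5})$.

Let $l_0=\lceil\tau/N\rceil$. On $\mathcal G_0$ and for every modification, it follows that $\hat S=S$ and $|\hat l-l_0|\le1$. Moreover, $\hat v^\pm$ are within $o(1)$ of the variances of coordinate $a=\min S$ on the two sides of the break.

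*Pilot date.* Let $Q_s$ be the sum of $\min(X_{ia}^2,\Lambda)-\mathbb E\min(X_{ia}^2,\Lambda)$ over $\min(s,\tau)<i\le\max(s,\tau)$, computed from $\varepsilon$. For large $\Lambda$, the truncation bias is at most $\Delta/8$. On $\mathcal G_0$, the date $\tau$ lies in the search range of Step 2, and the criterion at $s$ exceeds that at $\tau$ by at least
$$\Delta|s-\tau|/4-|Q_s|-d(M+1)\Lambda.$$
Let $W_1$ be the largest value of $|s-\tau|$, $1\le s\le n$, at which this expression is nonpositive. Then $|\tilde\tau-\tau|\le W_1$. Hoeffding's inequality and a sum over $s$ give $\mathbb P(W_1\ge x)\le Ce^{-cx}$.

*Filters.* On $\mathcal G_0$, Step 3 uses only centers $lN$ with $2\le|l-l_0|\le5$. For each such $l$, the groups (3.1) lie in one regime and depend on disjoint sets of innovations. In that regime,
$$\mathbb EZ_i=\mu(A^\pm[i/n],\gamma)+O(1/n),$$
and $t\mapsto\mu(A^\pm[t],\gamma)$ has two bounded derivatives. The groups are symmetric about $lN$, so each group mean estimates $\mu(A^\pm[lN/n],\gamma)$ with bias $O(N^2/n^2+1/n)=O(\zeta)$. Its variance is $O(\zeta^2)$, by the eighth moment assumption. Its error thus exceeds $x\zeta$ in norm with probability at most $Cx^{-2}$.

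For each $l$, take the $(\lceil G/2\rceil-d)$th largest of these $G$ error norms, computed from $\varepsilon$ with the true $S$. Let $\zeta W_2$ be the maximum over the eight values of $l$. By independence, $\mathbb P(W_2>x)\le Cx^{-(G-2d)}$ for $x\ge1$, and $G-2d>\beta$.

A modification affects at most $d$ groups for each $l$. Every entry of $\hat\mu_l$ therefore has error at most $\zeta W_2$. The extrapolation has bounded weights and bias $O(\zeta)$, so
$$|\hat\mu^\pm-\mu(A^\pm[\tau/n],\gamma)|\le C\zeta(1+W_1+W_2).$$
By the triangle inequality, the same bound holds with $\mu(\hat A^\pm,\hat g^\pm)$ in place of $\hat\mu^\pm$. Set $W=C(1+W_1+W_2)$ on $\mathcal G_0$ with $C$ large, and $W=n$ otherwise. Lemma 5.4 now gives (5.3). ∎

### 5.2. Proof of main results

**Proof of Proposition 4.1.** Call a pair with complex coefficients *good* if the following conditions hold:

- $A_M^\pm$ are invertible, and $\det A^-\det A^+$ has $2Md$ distinct zeros $z_j$;
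- if $v_j$ spans the kernel of the corresponding matrix $A^\pm(z_j)$, then for $m\in\{M-1,M\}$ any $md$ of the vectors $(v_j,z_jv_j,\dots,z_j^{m-1}v_j)\in\mathbb C^{md}$ are linearly independent.

Good pairs exist. Take $2Md$ distinct positive numbers $x_j$, and put $z_j=x_j^d$ and $v_j=(1,x_j,\dots,x_j^{d-1})^\top$. The vectors above are then Vandermonde vectors. In particular, we can solve $A^-(z_j)v_j=0$ for $j\le Md$ and $A^+(z_j)v_j=0$ for $j>Md$, with $A_M^\pm=I$. The resulting pair is good.

The set of good pairs is open in the Euclidean topology, and it is constructible by Chevalley's theorem. It therefore contains the complement of the zero set of a nonzero polynomial. That polynomial does not vanish identically on real pairs.

For a real filter, a zero on the unit circle forces the resultant of $\det A(z)$ and $z^{Md}\det A(1/z)$ to vanish. This resultant is nonzero at $A=(1+z^M/2)I$. Consequently, outside the zero set of one nonzero polynomial, a real pair has all of these properties: it is nonsingular, (R1) holds, every $(A^-,A^+\Pi)$ is good, and every $A_0^+\Pi-A_0^-$ is invertible. We show that such a pair is regular.

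For each $\Pi$, condition (5.2) imposes $w(A^-)+Md-w(A^+)=Md-k$ linear constraints on $P$. By goodness, the solutions of degree less than $M$ form a space of dimension $k_+$. Those of degree less than $M-1$ form a space of dimension $(k-d)_+=k_+-\rho$. The map $c\mapsto P$ is injective by (5.1). Together with Lemma 5.1(i), this proves (R2).

For (R3), suppose that $c=U^sc'$ with $c\in K^I$, $c'\in K^\Pi$ and $s\ne0$. Let $P,P'$ be their polynomials, and put $a=s_+$ and $b=(-s)_+$. Then $z^ac(z)=z^bc'(z)$, so (5.1) gives
$$Q:=(z^aP-z^bP'\Pi^{-1})(A^+)^{-1}=(z^aP-z^bP')(A^-)^{-1}.$$
The two determinants have no common zero, so $Q$ is a polynomial. Its degree is less than $|s|$, because $A_M^-$ is invertible. Moreover,
$$Q(A^+\Pi-A^-)=z^sP(\Pi-I)\quad(s>0),\qquad Q(A^+-A^-)=z^{-s}P'(I-\Pi^{-1})\quad(s<0).$$
In both cases the factor multiplying $Q$ is invertible at $z=0$. Hence $z^{|s|}$ divides $Q$, and $Q=0$. Thus $z^aP=z^bP'$. So $P$ has degree less than $M-1$ if $s>0$, and $P'$ does if $s<0$. This proves (R3).

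Finally, the index is locally constant, and diagonal filters realize every value with $|k|\le Md$. ∎

**Proof of Theorem 4.2.** Write $\mathbf A=(A^-[\tau/n],A^+[\tau/n])$. Multiplying both filters of a pair on the right by the same $\Pi$ does not change its relations. Hence, under (5.3), the spaces used in Step 4 are the relation spaces of pairs within $2\zeta W$ of $(A^-,A^+\Pi)$, one for each $\Pi$. Since $n^2\asymp\zeta^{-5}$ and $\beta/8\ge d+5$, Markov's inequality gives
$$\mathbb P(W>\zeta^{-1/8})\le C\zeta^{\beta/8}\le Cn^{-2}\zeta^d.\tag{5.4}$$

Suppose first that $k\le0$. Surjectivity of $T_0$ is an open condition. So when $W\le\zeta^{-1/8}$, all spaces in Step 4 are zero and $\hat\tau=\tilde\tau$. Therefore $\mathbb E|\hat\tau-\tau|\le\mathbb EW+n\mathbb P(W>\zeta^{-1/8})\le C$.

Now let $k>0$.

*Approximating the criterion.* Put $e_i=(\varepsilon_{ij})_{j\in S}$. Let $Y^\circ=T_\tau e$, defined pointwise with the filters $\mathbf A$. When $\hat S=S$,
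$$|Y_i-Y_i^\circ|\le C\frac{|i-\tau|}n\sum_{m=0}^M|e_{i-m}|,\qquad i\in\mathbb Z.$$
For $i\notin[1,n]$ this holds because $|i-\tau|\ge n/4$. Define
$$H_s=1+\sum_i(1+|i|)r^{|i|}|e_{s+i}|,\qquad R_s^\Pi=\Big|\Big(\sum_ic_i^b(A^-,A^+\Pi)^\top Y^\circ_{s+i}\Big)_{b\le k}\Big|.$$
These series converge absolutely almost surely, $\mathbb EH_s^{d+2}\le C$, and $R_s^\Pi\le CH_s$. Rearranging the sums gives
$$R_s^\Pi=\big|\Phi_{\tau-s}^\Pi(\mathbf A)\,(e_{s+i})_i\big|,\qquad R_\tau^I=0.$$
If (5.3) holds with a bound $W\le\zeta^{-1/8}$, then Lemma 5.2 gives
$$\Big|\hat R_s-\min_\Pi R_s^\Pi\Big|\le C\zeta WH_s\qquad\text{for }|s-\tau|\le2\sqrt n.\tag{5.5}$$

*Isolating $\rho$ innovations.* Fix $s\ne\tau$ and $\Pi$. Let $\xi\in\mathbb R^\rho$ consist of the innovations corresponding to the columns of the submatrix in Lemma 5.3. Then
$$R_s^\Pi\ge c|\xi-y|,$$
where $y$ is a function of the other innovations. Since $|y|\le|\xi|+CH_s$, we have $\mathbb E|y|^{d+2}\le C$.

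Obtain $\varepsilon'$ from $\varepsilon$ by replacing $\xi$ with an independent copy, and use primes for quantities computed from $\varepsilon'$. Then $(W',H'_\tau,H'_s,y)$ is independent of $\xi$, and $H_\tau+H_s\le H'_\tau+H'_s+C|\xi|$. The sequences $\varepsilon$ and $\varepsilon'$ differ in at most $d$ entries. By Lemma 5.5, if $W'\le\zeta^{-1/8}$, then (5.3) and (5.5) hold for the actual data with $W'$ in place of $W$.

*The probability of choosing $s$.* Consider the event that $\hat\tau=s$, that $\Pi$ minimizes $R_s^\Pi$, and that $W'\le\zeta^{-1/8}$. On this event, $\tau$ is in the search range of (3.2) and $|s-\tau|\le2\sqrt n$. Put $m=1+|s-\tau|$, so that $m\le W'(1+|s-\tilde\tau|)$. By (3.2) and (5.5),
$$(\hat R_s+\zeta)m^3\le W'^6(\hat R_\tau+\zeta)\le C\zeta W'^7H_\tau.$$
A second application of (5.5) yields
$$m^3+\zeta^{-1}|\xi-y|\le CW'^7\big(H'_\tau+H'_s+|y|+|\xi-y|\big).$$
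Since $CW'^7\le\zeta^{-1}/2$, the last term can be absorbed on the left. Thus
$$m^3\le V,\qquad|\xi-y|\le\zeta V,\qquad\text{where }V=CW'^7(H'_\tau+H'_s+|y|).$$

The pair $(V,y)$ is independent of $\xi$, and $\xi$ has a bounded density. The event therefore has probability at most
$$C\,\mathbb E\big[(\zeta V)^\rho\mathbf 1\{V\ge m^3\}\big]\le C\zeta^\rho m^{-3}\,\mathbb EV^{\rho+1}\le C\zeta^\rho m^{-3}.$$
The last step uses Hölder's inequality and $\beta\ge7(d+1)(d+2)$. Summing over $\Pi$ and using (5.4), we get
$$\mathbb P(\hat\tau=s)\le C\zeta^\rho(1+|s-\tau|)^{-3}+Cn^{-2}\zeta^d.$$
Multiply by $|s-\tau|$ and sum over $1\le s\le n$. ∎

**Proof of Theorem 4.3.** Take $S=\{1,\dots,d\}$ and $X_{ij}=\varepsilon_{ij}$ for $j\notin S$. The coordinates outside $S$ are independent of the block and carry no information, so we condition on them. Relabel time so that $\lfloor n/2\rfloor$ becomes $0$. We construct priors under the hypotheses $\tau=j$, $j=0,1$, whose mixtures overlap by at least $c\zeta^\rho$.

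Let $\mathcal X\subset\ell^2$ be the finite-dimensional coordinate space of the innovations that enter the sample, and let $\mathsf R$ be the projection onto it. The operators $T_j$ are those of $\mathbf A_\circ$. The observed part of $T_jy$ depends only on $\mathsf Ry$.

On $\mathcal X$, let $\phi(y)=\prod_\alpha f(y_\alpha)$ and $\psi=\nabla\log\phi$. By Assumption 2.3,
$$\log\phi(y+h)\ge\log\phi(y)+\langle\psi(y),h\rangle-C|h|^2,\qquad|\psi(y+h)-\psi(y)|\le C|h|.\tag{5.6}$$
Put $|y|_*=\sum_ir^{|i|}|y_i|$, with $r$ from Lemma 5.2 if $k>0$ and $r=1/2$ otherwise. Note that $|y|_*\le C|y|$. Fix a unit vector $v\in\mathbb R^d$, and let $y^\circ$ equal $v$ at time $2$ and zero at all other times.

*Step 1: a change of variables between the two dates.* For $\theta=(\theta_0,\dots,\theta_M)\in(\mathbb R^d)^{M+1}$, let $E\theta\in\ell^2$ equal $\theta_m$ at time $2+m$ and zero elsewhere.

Suppose that $k>0$. An element of $\ker T_j^*$ satisfies a recurrence of order $M$ whose extreme coefficients are invertible. It is therefore zero if it vanishes at $M$ consecutive times. Hence the ranges of $T_j$ and $E$ together span $\ell^2$, and $\{\theta:E\theta\in\operatorname{ran}T_j\}$ has codimension $k$. Choose a common complement $\Theta$ of these two subspaces. Then
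$$\bar T_j(y,x)=T_jy+Ex$$
is an isomorphism from $\ell^2\times\Theta$ onto $\ell^2$ for $j=0,1$.

Suppose instead that $k\le0$. Put $\Theta=\{0\}$, with the unit mass as its Lebesgue measure. Choose a bounded linear map $O:\ell^2\to\mathbb R^{-k}$ that is injective on both $\ker T_0$ and $\ker T_1$. Then $\bar T_j(y,0)=(T_jy,Oy)$ is an isomorphism onto $\ell^2\times\mathbb R^{-k}$.

In both cases, $(\bar T_0-\bar T_1)(y,x)$ depends only on
$$\mathsf by=\sum_m(A_{\circ,m}^+-A_{\circ,m}^-)y_{1-m}\in\mathbb R^d.$$
So there are fixed linear maps $\mathsf h:\mathbb R^d\to\ell^2$ and $\mathsf g:\mathbb R^d\to\Theta$ with
$$\bar T_1^{-1}\bar T_0(y,x)=(y+\mathsf{hb}y,\ x+\mathsf{gb}y).$$
This map is injective, which forces $\det(I_d+\mathsf{bh})\ne0$. On $\mathcal X\times\Theta$, define
$$(y',x')=\Psi(y,x)=(y+\mathsf{Rhb}y,\ x+\mathsf{gb}y).$$
Its determinant is $\det(I_d+\mathsf{bh})$, which does not depend on $n$. The sequences $T_0y+Ex$ and $T_1y'+Ex'$ agree at all observed times. Also,
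$$\mathsf by^\circ=0,\qquad\operatorname{rank}(\mathsf{gb})\le\min(k_+,d)=\rho.\tag{5.7}$$

*Step 2: the priors.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Draw $\theta$ uniformly from the ball of radius $\delta\zeta$ in $\Theta$, where $\delta\le1$ is chosen below. Use the filter $A_\circ^-$ at times $i\le j$, and at times $i>j$ use
$$A_\circ^+(z)+\chi(i/N)\sum_m\theta_mv^\top z^m.$$
In rescaled time, the first two derivatives of this filter are $O(\delta\zeta n^2/N^2)=O(\delta)$. The models thus belong to $\mathcal P$ for small $\delta$. If $k\le0$, there is no perturbation.

With innovations $e\in\mathcal X$, the sample is the observed part of $T_je+D_j(\theta)e$, where
$$(D_j(\theta)e)_i=\mathbf 1\{i>j\}\,\chi(i/N)\sum_m\theta_mv^\top e_{i-m}.$$
For $k>0$, write $\bar T_j^{-1}D_j(\theta)e=(\tilde J_j(\theta)e,\ \Gamma_j(\theta)e)$ and put $J_j(\theta)=\mathsf R\tilde J_j(\theta)$. For $k\le0$, let $J_j$ and $\Gamma_j$ be zero. The sample is then the observed part of $T_jy+Ex$, where
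$$y=(I+J_j(\theta))e,\qquad x=\Gamma_j(\theta)e.$$

Both $J_j$ and $\Gamma_j$ are linear in $\theta$, and
$$\|J_j(\theta)\|\le C|\theta|,\quad|J_j(\theta)|_F\le C|\theta|/\zeta,\quad|\Gamma_j(\theta)y|\le C|\theta|\,|y|_*,\quad\Gamma_j(\theta)y^\circ=\theta.\tag{5.8}$$
The Frobenius bound holds because $D_j(\theta)$ has rank $O(N)$. For the third bound, the second component of $\bar T_j^{-1}$ annihilates $\operatorname{ran}T_j$. It is thus given by elements of $\ker T_j^*$, which decay geometrically by Lemma 5.2. The last identity follows from $D_j(\theta)y^\circ=E\theta$.

*Step 3: a lower bound on the law of $(y,x)$.* Let $(\theta^b)$ be an orthonormal basis of $\Theta$. The matrices $J_{jb}=\zeta J_j(\theta^b)$ have bounded Frobenius norm. Define
$$\Xi(y)=1+|\mathsf h^*\psi(y)|+\sum_{j,b}\Big(|J_{jb}y|+|J_{jb}^\top\psi(y)|+\big|\operatorname{tr}J_{jb}+\langle\psi(y),J_{jb}y\rangle\big|\Big).$$
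We claim that
$$\mathbb E\,\Xi(e)\le C,\qquad\Xi(y+h)\le C(1+|h|)^2\,\Xi(y).\tag{5.9}$$
The second bound follows by expanding the inner product and using (5.6). For the first, $f'/f$ grows at most linearly, and integration by parts gives $\mathbb E\psi_\alpha(e)=0$ and $\mathbb E[e_\alpha\psi_\alpha(e)]=-1$. Hence, for any matrix $J$,
$$\operatorname{tr}J+\langle\psi(e),Je\rangle=\sum_\alpha J_{\alpha\alpha}\{1+e_\alpha\psi_\alpha(e)\}+\sum_{\alpha\ne\alpha'}J_{\alpha\alpha'}\psi_\alpha(e)e_{\alpha'}$$
has second moment at most $C|J|_F^2$. The other random terms of $\Xi(e)$ are norms of linear images of independent centered variables, under maps of bounded Frobenius norm. This proves (5.9).

We now show that there is $\delta_1>0$ with the following property. For every $C_0$ and every sufficiently small $\delta$, under either hypothesis, the law of $(y,x)$ is at least
$$c\,\zeta^{-k_+}\phi(y)\,dy\,dx\quad\text{on}\quad\mathcal G=\{|y-y^\circ|_*\le\delta_1,\ \Xi(y)\le C_0,\ |x|\le\delta\zeta/2\}.\tag{5.10}$$
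This is immediate for $k\le0$, so let $k>0$ and write $J=J_j(\theta)$.

Given $\theta$, the density of $y$ is $\phi((I+J)^{-1}y)/|\det(I+J)|$. We have
$$(I+J)^{-1}y-y=-Jy+J(I+J)^{-1}Jy,\qquad\log|\det(I+J)|\le\operatorname{tr}J+\tfrac12|J|_F^2.$$
By (5.6) and $\|J\|\le1/2$, the logarithm of the ratio of this density to $\phi(y)$ is at least
$$-\big|\operatorname{tr}J+\langle\psi(y),Jy\rangle\big|-2|J^\top\psi(y)|\,|Jy|-C|Jy|^2-\tfrac12|J|_F^2\ \ge\ -C\,\Xi(y)^2.$$
So the joint density of $(y,\theta)$ is at least $c\zeta^{-k}\phi(y)$ when $\Xi(y)\le C_0$ and $|\theta|\le\delta\zeta$.

Now fix $y$ as in $\mathcal G$. By (5.8),
$$x=\theta+\Gamma_j(\theta)(y-y^\circ)-\Gamma_j(\theta)(I+J_j(\theta))^{-1}J_j(\theta)y.$$
On the ball $|\theta|\le\delta\zeta$, the second term has Lipschitz constant at most $C\delta_1$. The third has Lipschitz constant at most $CC_0\delta$, since $|J_j(\theta)y|\le C_0|\theta|/\zeta$. Choose $\delta_1$, and then $\delta$, so that each constant is at most $1/4$.

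The map $\theta\mapsto x$ is then injective, fixes $0$, and has Jacobian at most $(3/2)^k$. By the contraction principle, its image contains the ball of radius $\delta\zeta/2$. A change of variables proves (5.10).

*Step 4: the overlap.* By (5.7), we can choose $\delta_2\le\delta_1$ so that $|y-y^\circ|_*\le\delta_2$ implies $|\mathsf by|+|\mathsf{hb}y|\le1$ and $|y'-y^\circ|_*\le\delta_1$. Let
$$\mathcal Y=\{y:\ |y-y^\circ|_*\le\delta_2,\ \Xi(y)\le C_1,\ |\mathsf{gb}y|\le\delta\zeta/4\}.$$
We show that, for a suitable $C_1$ not depending on $\delta$,
$$\mathbb P(e\in\mathcal Y)\ge c\zeta^\rho.\tag{5.11}$$

Split $e=e^{\rm in}+e^{\rm out}$ according to whether $|i|\le i_0$, for a large fixed $i_0\ge M+2$. By Markov's inequality and (5.9), there is $C_2$ such that, with probability at least $1/2$,
$$|e^{\rm out}|_*\le\delta_2/2,\qquad\Xi(e^{\rm out})\le C_2.$$
The independent vector $e^{\rm in}$ has fixed dimension and a positive continuous density. By (5.7), with probability at least $c\zeta^\rho$,
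$$|e^{\rm in}-y^\circ|_*\le\delta_2/2,\qquad|\mathsf{gb}e^{\rm in}|\le\delta\zeta/4.$$
On the intersection of these events, $|e^{\rm in}|$ is bounded, so (5.9) gives $\Xi(e)\le C_1$. Since $\mathsf be=\mathsf be^{\rm in}$, this proves (5.11).

Take $C_0$ to be a large multiple of $C_1$, and then fix $\delta$ as in Steps 2 and 3. Put $\mathcal Z=\mathcal Y\times\{|x|\le\delta\zeta/4\}$. By (5.9), both $\mathcal Z$ and $\Psi\mathcal Z$ lie in $\mathcal G$. By (5.6) and the term $|\mathsf h^*\psi(y)|$ in $\Xi$, we have $\phi(y')\ge c\phi(y)$ on $\mathcal Z$.

A point $(y,x)\in\mathcal Z$ under $\tau=0$ produces the same sample as $\Psi(y,x)$ under $\tau=1$. Any estimator is wrong in at least one of these two cases. Let $\mathbb P_0,\mathbb P_1$ be the two mixtures. By (5.10), the constant determinant of $\Psi$, and (5.11),
$$\mathbb P_0(\check\tau\ne0)+\mathbb P_1(\check\tau\ne1)\ge c\,\zeta^{-k_+}\int_{\mathcal Z}\phi(y)\,dy\,dx\ge c\,\zeta^\rho.\tag{5.12}$$
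This proves the theorem. ∎

**Proof of Theorem 4.4.** (i) By Theorem 4.2 and (5.4), we have $\hat\tau=\tau$ and $\hat S=S$ outside an event of probability $Cn^{-2\rho/5}$. It therefore suffices to study the construction that uses the true $\tau$ and $d$.

Put $\epsilon_n=\{\log(np)/n\}^{2/5}$ and $\Sigma_i=\mathbb EX_iX_i^\top$. Within a regime, the covariance entries have bounded second derivatives in rescaled time. The groups in each median are independent and symmetric about their center. Each entry of a group mean thus estimates the covariance at the center with mean squared error
$$O\{G'/B+(B/n)^4\}=O(\epsilon_n^2).$$
By Chebyshev's inequality, its error exceeds $C\epsilon_n$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median does so with probability at most $e^{-G'/8}\le(np)^{-d-2}$. The extrapolation adds a bias of $O(B^2/n^2)=O(\epsilon_n)$. For large $C_*$, a union bound gives
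$$\max_i|\hat\Sigma_i-\Sigma_i|_\infty\le\lambda/\kappa_p$$
with probability at least $1-2n^{-d-1}$.

On this event we follow the argument of [3]. The matrix $\Omega_i$ is feasible, and the program separates over columns, so $|\hat\Omega_i|_{L_1}\le\kappa_p$. Hence
$$|\hat\Omega_i-\Omega_i|_\infty\le\kappa_p|\Sigma_i\hat\Omega_i-I|_\infty\le2\kappa_p\lambda=u.$$
This implies correctness at level $u$.

(ii) The models in the proof of Theorem 4.3 belong to $\mathcal P(\kappa_p)$. Consider the given entry of the precision matrix at relabeled time $1$. Under $\tau=1$ it is zero, because $A_\circ^-$ is not perturbed. Under $\tau=0$ it is within $O(\zeta)$ of a nonzero constant, so its absolute value exceeds $2u$. A sequence of edge sets that is correct at level $u$ therefore identifies the hypothesis, and (5.12) gives the result. ∎
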